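# Cumulant bounds and local limit theorems for anomalous edges in exchangeable random graphs

Claude

*Autonomous unpublished manuscript*

**Public summary**

- The community labels of a fixed graph are shuffled within classes of vertices. We bound all cumulants of order at least three of the number of anomalous edges, for any graph, any classes and any number of communities.
- The normal approximation has error at most a constant times $\Delta/\sigma$, where $\sigma>0$ is the standard deviation and $\Delta$ is the largest degree of a vertex whose label can change. This order cannot be improved in general.
- If sufficiently many edges join large classes with well mixed labels, the individual probabilities have Edgeworth expansions of every order.

**Abstract:** Let the community labels of a fixed graph be permuted uniformly within prescribed classes, such as the sets of vertices of equal degree. Let $U$ count the edges joining different communities. Tian and Feng proved that $U$ is asymptotically normal for two communities, one of which has bounded degrees, under further growth and convergence conditions. Write $\sigma^2>0$ for the variance of $U$, and $\Delta$ for the largest degree of a vertex whose label can change. With no condition on the graph, the classes or the communities, we show that the cumulant of order $r\ge3$ is at most $64\,r!\,(70\Delta)^{r-2}\sigma^2$ in absolute value. This gives Cramér-type moderate deviations and a Berry–Esseen bound of order $\Delta/\sigma$, which is optimal in the worst case. For bounded $\Delta$, asymptotic normality is equivalent to $\sigma\to\infty$. When sufficiently many edges join large classes with well mixed labels, we also prove a local limit theorem with expansions of every order. It applies to random bisections of all $d$-regular graphs on $n$ vertices with $1\le d=o(n)$.

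**Keywords:** community structure; stratified permutation; cumulants; Berry–Esseen bound; local limit theorem

**2020 Mathematics Subject Classification:** 05C80; 60C05; 60F05; 60F10

## 1 Introduction

A division of a network into communities is usually judged by how few edges run between the parts [1]. Such edges are called anomalous. To decide whether their number $U$ is unusually small, Tian and Feng [2] keep the graph fixed and permute the labels among vertices of equal degree. Feng et al. [3] had used a similar stratified permutation of edge signs to test for balance in signed networks.

The main result of Ref. [2], Theorem 2 there, states that $U$ has a normal limit after centering and division by $\sqrt n$, where $n$ is the number of vertices. It concerns two communities and needs three assumptions. The degrees in one community are bounded, all degrees are $o(\sqrt n)$, and several normalized counts of vertices, edges and two-edge paths converge. No rate is given, and the limit is degenerate when the variance is $o(n)$. The case of more communities is left open.

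Much is known for other random labelings. For independent labels, see Refs. [4, 5] and the recent moment characterizations of Athreya et al. [6]. When all vertices form one class, $U$ is a double-indexed permutation statistic. Normal approximations in that case were obtained by Barbour and Chen [7], by Bresler and Nagaraj [8] for regular graphs, and by Zhu and Chen [9] for graph-based two-sample tests. Liu, Shao and Xu [10] proved a Cramér-type theorem whose error contains the term $n\delta^3$, where $\delta$ bounds the standardized effect of one index. That term has the order of $\delta$ only if $\delta=O(n^{-1/2})$. With many classes, a central limit theorem is available for linear statistics [11]. Local estimates for the number of edges in a random vertex subset are known for dense random graphs [12] and for Ramsey graphs [13].

The closest bound that we know of follows by combining two results. For one class, Barvinok and Soberón [14] found a zero-free region for the generating function of $U$. A theorem of Michelen and Sahasrabudhe [15] then gives a Kolmogorov distance of order $d_{\max}(\log n)/\sigma$, where $d_{\max}$ is the maximum degree and $\sigma^2=\operatorname{Var}U$.

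In this paper the graph, the classes and the number of communities are arbitrary, provided that $\sigma>0$. Let $\Delta$ be the largest degree of a vertex whose label can change. Theorem 1 bounds the cumulants of $U$ in terms of $\Delta$ and $\sigma$ alone. Theorem 2 deduces a Kolmogorov distance of order $\Delta/\sigma$, with no logarithm, and a relative error bound for the tails. Thus the single condition $\Delta=o(\sigma)$ gives asymptotic normality. On the scale $\sqrt n$, the three assumptions of Ref. [2] can be replaced by $\Delta=o(\sqrt n)$ if the exact mean and variance are used. Neither condition can be relaxed from $o$ to $O$. Theorem 3 approximates the individual probabilities of $U$ under an additional condition, which excludes lattice obstructions.

The proof of Theorem 1 extends the induction of Ref. [14] to many classes and combines it with a Bernstein inequality that involves the exact variance. The main step for Theorem 3 compares the characteristic function of $U$ with that of a product of two independent random walks.

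Section 2 sets up the model. Section 3 contains the cumulant bound and the normal approximation, and Section 4 the local limit theorem. Section 5 discusses the scope of the results.

## 2 The number of anomalous edges

We write $I(A)$ for the indicator of an event $A$, $x_+=\max(x,0)$, and $\kappa_r$ for the cumulant of order $r$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $c,C$ denote positive absolute constants, and $C_m$ depends only on $m$. Their values may change from line to line.

Let $G$ be a simple graph with vertex set $[n]$, edge set $E$ and degrees $d_i$. Fix labels $W\in\{1,\dots,K\}^n$ and a partition of $[n]$ into classes $V_s$ of sizes $n_s$. Let $\pi$ be uniform on the group $\mathcal S$ of permutations preserving every class, and put $X_i=W_{\pi(i)}$. The number of anomalous edges is
$$U=\sum_{\{i,j\}\in E}I(X_i\ne X_j).$$
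We write $\mu=\mathbb EU$ and $\sigma^2=\operatorname{Var}U$, assume throughout that $\sigma>0$, and put $F=(U-\mu)/\sigma$. In asymptotic statements all these objects may depend on $n$.

We speak of the *degree model* when the classes are the sets of vertices of equal degree. The model of Ref. [2] is the degree model with $K=2$.

**Definition 1.** A class is *mixed* if $W$ is not constant on it. We denote by $\Delta$ the largest degree of a vertex in a mixed class.

Since $\sigma>0$, we have $\Delta\ge1$. In the model of Ref. [2], $\Delta$ is at most the maximum degree in either community, so it is bounded under the first assumption there.

Splitting the unmixed classes into singletons changes neither $\Delta$ nor the law of $X$. We assume that this has been done. A *swap* is a two-element subset $a$ of a class $V_s$. It has weight $w_a=1/n_s$, and $\tau_a$ denotes the corresponding transposition. Both vertices of a swap have degree at most $\Delta$, and
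$$\sum_{a\ni i}w_a\le1\qquad(i\in[n]).\tag{1}$$

For a function $f$ on $\mathcal S$, put $f^a(\pi)=f(\pi\tau_a)$ and $\nabla_af=f^a-f$. For disjoint swaps $a,b$, let $e(a,b)$ be the number of edges between them. Only these edges contribute to $\nabla_a\nabla_bU$. Hence
$$|\nabla_aU|\le2\Delta,\qquad|\nabla_a\nabla_bU|\le2e(a,b)\quad(a\cap b=\emptyset).\tag{2}$$

## 3 Asymptotic normality

We first show that the moment generating function has no zeros near the origin. The scheme of the induction is due to Barvinok and Soberón [14].

**Lemma 1.** If $z\in\mathbb C$ and $|z|\le1/(20\Delta)$, then $\mathbb Ee^{zU}\ne0$.

**Proof.** Let $\mathcal H$ be the convex set of functions
$$H(\pi)=\sum_{\{i,j\}\in E,\ i<j}f_{ij}(\pi(i),\pi(j)),\qquad f_{ij}:[n]^2\to\mathbb C,\quad|f_{ij}|\le\frac1{40\Delta}.$$
It contains $z(U-|E|/2)$.

A *pinning* $\eta$ is the restriction of a member of $\mathcal S$ to a subset of $[n]$. Vertices outside its domain and values outside its range are called free. Let $Z_H(\eta)$ be the sum of $e^{H(\pi)}$ over all $\pi\in\mathcal S$ extending $\eta$. We claim that, for all $H\in\mathcal H$ and all $\eta$, we have $Z_H(\eta)\neq0$ and
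$$\sum_x|Z_H(\eta,u\mapsto x)|\le2|Z_H(\eta)|,\qquad\sum_u|Z_H(\eta,u\mapsto x)|\le2|Z_H(\eta)|.\tag{3}$$
In the first sum, $u$ is any free vertex and $x$ runs over the free values in its class. In the second, $x$ is any free value and $u$ runs over the free vertices in its class. The empty pinning then gives the lemma.

We use induction on the number of free vertices. The claim is trivial if there are none. Otherwise, consider free vertices $u\ne v$ and free values $x\ne y$, all in one class, and put
$$\eta_1=(\eta,u\mapsto x,v\mapsto y),\qquad\eta_2=(\eta,u\mapsto y,v\mapsto x).$$
Define $H'\in\mathcal H$ by applying the transposition of $x$ and $y$ to the arguments $\pi(u)$ and $\pi(v)$ wherever they occur in $H$. Then $Z_{H'}(\eta_1)=Z_H(\eta_2)$.

On the extensions of $\eta_1$, the difference $H'-H$ is a sum of at most $2\Delta$ terms of modulus at most $1/(20\Delta)$. Each term is constant or depends on the value at a single free vertex. For $H_t=H+t(H'-H)$ with $0\le t\le1$, the induction hypothesis therefore gives $Z_{H_t}(\eta_1)\ne0$ and
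$$\Big|\frac{d}{dt}Z_{H_t}(\eta_1)\Big|\le2\Delta\cdot\frac1{20\Delta}\cdot2|Z_{H_t}(\eta_1)|=\frac15|Z_{H_t}(\eta_1)|.$$
Since $e^{1/5}-1<1/4$, it follows that
$$|Z_H(\eta_2)-Z_H(\eta_1)|\le\tfrac14|Z_H(\eta_1)|.$$
Sum this inequality over $v$, or over $y$, and apply (3) to the pinning $(\eta,u\mapsto x)$. We obtain, respectively,
$$\begin{aligned}|Z_H(\eta,u\mapsto y)-Z_H(\eta,u\mapsto x)|&\le\tfrac12|Z_H(\eta,u\mapsto x)|,\\|Z_H(\eta,v\mapsto x)-Z_H(\eta,u\mapsto x)|&\le\tfrac12|Z_H(\eta,u\mapsto x)|.\end{aligned}$$

Now let $z_1,\dots,z_r$ be the numbers whose moduli occur in either sum in (3), with $|z_1|$ largest. They are nonzero by induction, and they add up to $Z_H(\eta)$. We have just shown that $|z_j-z_1|\le|z_1|/2$, which is trivial if $r=1$. Hence
$$|Z_H(\eta)|\ge\frac r2|z_1|\ge\frac12\sum_j|z_j|>0.$$
This completes the induction. ∎

For $f>0$, let $\operatorname{Ent}f=\mathbb E(f\log f)-\mathbb Ef\log\mathbb Ef$. The next lemma combines the modified logarithmic Sobolev inequality for random transpositions [16] with standard arguments of the entropy method [17, 18]. We include the proof to fix the constants.

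**Lemma 2.** (i) For every real function $g$ on $\mathcal S$,
$$\operatorname{Ent}e^g\le\mathbb E\Big[e^g\sum_aw_a(\nabla_ag)^2\Big].$$
(ii) Suppose that a function $Y\ge0$ and a constant $A>0$ satisfy $\sum_aw_a(Y-Y^a)_+^2\le AY$. Let $0\le\lambda\le1/(4A)$. Then
$$\log\mathbb Ee^{\lambda Y}\le2\lambda\,\mathbb EY.$$
If also $|\nabla_aY|\le A$ for all $a$, then $\log\mathbb Ee^{-\lambda Y}\le-\lambda\,\mathbb EY/2$.

**Proof.** The function $\Theta(x,y)=(x-y)(\log x-\log y)$ is jointly convex. We first show that
$$\operatorname{Ent}f\le\sum_aw_a\,\mathbb E\Theta(f,f^a).\tag{4}$$
By tensorization of entropy, it suffices to treat one class. We use induction on its size $N$, the case $N=1$ being trivial.

Put $f_i(x)=\mathbb E(f\mid\pi(i)=x)$. Exchanging the values $x$ and $y$ maps $\{\pi(i)=x\}$ bijectively onto $\{\pi(i)=y\}$. Jensen's inequality and the convexity of $\Theta$ thus give
$$\operatorname{Ent}f_i(\pi(i))\le\frac1{2N^2}\sum_{x,y}\Theta(f_i(x),f_i(y))\le\frac1{2N}\sum_{a\ni i}\mathbb E\Theta(f,f^a).$$
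By induction, the expected conditional entropy of $f$ given $\pi(i)$ is at most $(N-1)^{-1}\sum_{a\not\ni i}\mathbb E\Theta(f,f^a)$. The two entropies add up to $\operatorname{Ent}f$. Averaging over $i$ proves (4), because
$$\frac1{N^2}+\frac{N-2}{N(N-1)}\le\frac1N.$$

The pair $(\pi,\pi\tau_a)$ is exchangeable. Part (i) therefore follows from (4) and the inequality $\Theta(e^x,e^y)\le\frac12(e^x+e^y)(x-y)^2$.

For (ii), put $y_a=(Y-Y^a)_+$. Exchangeability gives
$$\mathbb E\Theta(e^{\pm\lambda Y},e^{\pm\lambda Y^a})=2\,\mathbb E\big[e^{\pm\lambda Y}\lambda y_a\,|1-e^{\mp\lambda y_a}|\big].$$
We have $1-e^{-x}\le x$ for $x\geq0$, and $e^x-1\le2x$ for $0\le x\le1$. Under the respective hypotheses, (4) yields
$$\operatorname{Ent}e^{\lambda Y}\le2A\lambda^2\,\mathbb E(Ye^{\lambda Y}),\qquad\operatorname{Ent}e^{-\lambda Y}\le4A\lambda^2\,\mathbb E(Ye^{-\lambda Y}).$$
For any $g$, the function $\chi(\lambda)=\log\mathbb Ee^{\lambda g}$ satisfies
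$$\Big(\frac{\chi(\lambda)}\lambda\Big)'=\frac{\operatorname{Ent}e^{\lambda g}}{\lambda^2\,\mathbb Ee^{\lambda g}},\qquad\lim_{\lambda\to0}\frac{\chi(\lambda)}\lambda=\mathbb Eg.\tag{5}$$
Integration gives $\chi/\lambda\le\mathbb EY+2A\chi$ for $g=Y$, and $\chi/\lambda\le-\mathbb EY-4A\chi$ for $g=-Y$. Solving for $\chi$ proves (ii). ∎

**Lemma 3.** For real $t$ with $|t|\le1/(70\Delta)$, we have $\log\mathbb Ee^{t(U-\mu)}\le32\sigma^2t^2$.

**Proof.** Put $Q=\sum_aw_a(\nabla_aU)^2$. The proof has three steps.

*Step 1. We show that $\mathbb EQ\le8\sigma^2$.* The operator $L=-\sum_aw_a\nabla_a$ is self-adjoint, and
$$\mathbb E(fLf)=\frac12\sum_aw_a\,\mathbb E(\nabla_af)^2.$$
Since $\pi\tau_a=\tau_{\pi(a)}\pi$ and $w_{\pi(a)}=w_a$, we also have
$$Lf(\pi)=\sum_aw_a\big(f(\pi)-f(\tau_a\pi)\big).$$
Thus, for fixed $i,j$, the operator $L$ preserves the space of functions of $(\pi(i),\pi(j))$. On this space only swaps meeting $\{\pi(i),\pi(j)\}$ contribute, so $\|Lf\|_\infty\le4\|f\|_\infty$ by (1). The space is therefore spanned by eigenfunctions with eigenvalues in $[0,4]$. As $U-\mu$ is a sum of members of such spaces,
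$$\mathbb EQ=2\,\mathbb E[(U-\mu)L(U-\mu)]\le8\sigma^2.$$

*Step 2. We bound an exponential moment of $Q$.* Let $T_{ab}=4\Delta$ if $a\cap b\ne\emptyset$, and $T_{ab}=2e(a,b)$ otherwise. This array is symmetric. By (1) and (2),
$$|\nabla_b\nabla_aU|\le T_{ab},\qquad\sum_bw_bT_{ab}\le8\Delta+4\Delta=12\Delta.$$
The inequality $x^2-y^2\le2|x||x-y|$ gives $Q-Q^b\le2\sum_aw_a|\nabla_aU|T_{ab}$. By the Cauchy–Schwarz inequality,
$$\sum_bw_b(Q-Q^b)_+^2\le48\Delta\sum_{a,b}w_aw_b(\nabla_aU)^2T_{ab}\le576\Delta^2Q.$$
Since $2t^2\le1/(4\cdot576\Delta^2)$, Lemma 2(ii) and Step 1 show that
$$\log\mathbb Ee^{2t^2Q}\le32\sigma^2t^2.$$

*Step 3. We return to $U$.* Let $f=e^{t(U-\mu)}$. Lemma 2(i) and the variational formula for entropy give
$$2\operatorname{Ent}f\le\mathbb E(2t^2Qf)\le\operatorname{Ent}f+\mathbb Ef\,\log\mathbb Ee^{2t^2Q}.$$
Hence $\operatorname{Ent}f\le32\sigma^2t^2\,\mathbb Ef$. Integrating (5) with $g=\pm(U-\mu)$ completes the proof. ∎

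Lemmas 1 and 3 together control all higher cumulants.

**Theorem 1.** For every graph, every partition into classes and every label vector with $\sigma>0$,
$$|\kappa_r(U)|\le64\,r!\,(70\Delta)^{r-2}\sigma^2\qquad(r\ge3).$$

**Proof.** We use the Borel–Carathéodory argument. Let $R=1/(70\Delta)$ and $A=32\sigma^2R^2$. By Lemma 1,
$$\psi(z)=\log\mathbb Ee^{z(U-\mu)}=\sum_{r\ge2}\kappa_r(U)\frac{z^r}{r!}$$
is analytic in a neighborhood of the disc $|z|\le R$. On that disc, Lemma 3 gives $\operatorname{Re}\psi(z)\le\psi(\operatorname{Re}z)\le A$. Thus $A-\operatorname{Re}\psi$ is nonnegative on the boundary circle, where its mean is $A$. Consequently,
$$\frac{|\kappa_r(U)|R^r}{r!}=\frac1\pi\Big|\int_0^{2\pi}\big(A-\operatorname{Re}\psi(Re^{\mathrm i\alpha})\big)e^{-\mathrm ir\alpha}\,d\alpha\Big|\le2A,$$
which is the assertion. ∎

The normal approximation now follows from the method of cumulants.

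**Theorem 2.** In the setting of Theorem 1, the following statements hold.

(i) We have
$$\frac3{32\sigma+8}\le\sup_x|\mathbb P(F\le x)-\Phi(x)|\le C\frac\Delta\sigma.$$

(ii) For either sign, and all $x\ge0$ with $1+x\le c\sigma/\Delta$,
$$\Big|\log\frac{\mathbb P(\pm F\ge x)}{1-\Phi(x)}\Big|\le C(1+x^3)\frac\Delta\sigma.$$

(iii) If $\Delta=o(\sigma)$, then $F\xrightarrow{\mathrm d}N(0,1)$. If $\Delta$ is bounded, this convergence holds if and only if $\sigma\to\infty$, and the Kolmogorov distance then has exact order $1/\sigma$.

**Proof.** We use the following result from Ref. [19], in the form of Theorems 2.1 and 2.4 of Ref. [20]. Suppose that a variable $F$ with mean 0 and variance 1 satisfies $|\kappa_r(F)|\le(r-2)!/B^{r-2}$ for all $r\ge3$. Then its Kolmogorov distance from $N(0,1)$ is at most $C/B$. Moreover, for $0\le x\le cB$,
$$\frac{\mathbb P(F\ge x)}{1-\Phi(x)}=e^{O(x^3/B)}\Big(1+O\Big(\frac{1+x}B\Big)\Big),$$
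with absolute implied constants.

Since $64r(r-1)\le384^{r-2}$ for $r\ge3$, Theorem 1 verifies the hypothesis for $F$ and $-F$ with $B=\sigma/(26880\Delta)$. This proves (ii) and the upper bound in (i).

By Chebyshev's inequality, an integer-valued variable with standard deviation $\sigma$ puts mass at least $3/4$ on at most $4\sigma+1$ points. Its Kolmogorov distance from any continuous law is at least half its largest atom. This proves the lower bound in (i). Part (iii) follows from (i). ∎

For comparison with Ref. [2], we restate the result on the scale $\sqrt n$. The centering used there is $\mathbb EV$, where $V$ counts the anomalous edges under independent labels with the same marginal laws as the $X_i$.

**Corollary 1.** If $\Delta=o(\sqrt n)$, the Lévy distance between the law of $(U-\mu)/\sqrt n$ and $N(0,\sigma^2/n)$ tends to zero. In the degree model with $\Delta=o(n^{1/4})$, one may replace $\mu$ by $\mathbb EV$.

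**Proof.** If $\sigma^2\ge\Delta\sqrt n$, Theorem 2 bounds the distance by $C(\Delta/\sqrt n)^{1/2}$. Otherwise both laws are centered and have variance at most $\Delta/\sqrt n$. This proves the first assertion.

Only edges inside a mixed class $V_s$ contribute to $\mu-\mathbb EV$. Such an edge $\{i,j\}$ contributes $\mathbb P(X_i\ne X_j)/n_s$. A class of degree $d$ spans at most $dn_s/2$ edges. In the degree model we therefore have
$$0\le\mu-\mathbb EV\le\sum_{d\le\Delta}\frac d2\le\frac{\Delta^2}2,$$
which proves the second assertion. ∎

The next example shows that the dependence on $\Delta$ is sharp already in the model of Ref. [2].

**Example 1.** Let $\Delta\ge4$ and $N\ge1$. Take the disjoint union of $3N$ copies of the complete bipartite graph $K_{2,\Delta}$ and $2N$ copies of $K_{3,\Delta}$. Give label 1 to the vertices of degree 2 and label 2 to those of degree 3. Give each label to half of the $12N$ vertices of degree $\Delta$.

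Let $J$ count the vertices in the copies of $K_{2,\Delta}$ that receive label 2. Then $U=2\Delta J$, and $J$ is hypergeometric with variance $9N^2/(12N-1)$. The atom argument above, applied to $J$, shows that the Kolmogorov distance is at least $c\Delta/\sigma$, uniformly in $\Delta$ and $N$.

Now take $N=1$, add a disjoint cycle of length $\Delta^2$ with label 1, and let $\Delta\to\infty$. Then $\Delta\sim\sqrt n$ and $\sigma\asymp\Delta$. The variable $(U-\mu)/\sqrt n$ converges in law to $2(J-3)$, which is not normal.

## 4 Local limit theorem

A local theorem must take parity into account. For two communities,
$$U=\sum_{i:X_i=1}d_i-2\sum_{\{i,j\}\in E}I(X_i=X_j=1).\tag{6}$$
In the degree model the first sum is deterministic, so the parity of $U$ is fixed.

Throughout this section, $h\in\{1,2\}$ is such that $U$ takes its values in a single coset $\Lambda$ of $h\mathbb Z$. The choice $h=1$ is always allowed. The choice $h=2$ is allowed in the degree model with $K=2$.

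**Definition 2.** Put
$$\nu=\sum_{a\cap b=\emptyset}w_aw_b\,\mathbb P\big(|\nabla_a\nabla_bU|=h\big),$$
where the sum is over ordered pairs of disjoint swaps.

Lemma 6 below bounds $\nu$ from below by a count of edges. We first introduce a comparison function. For an integer $D\ge1$, let $S_D$ be a sum of $D$ independent steps, equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $\mathbb Ee^{\mathrm iuS_D}=\cos^{2D}(u/2)$. With a prime denoting an independent walk, put
$$\Psi_D(u)=\mathbb Ee^{\mathrm iuS_DS_D'}=\mathbb E\cos^{2D}(uS_D/2)\in(0,1].$$

**Lemma 4.** We have
$$\Psi_D(u)\le1-\tfrac1{40}\min(1,D^2u^2)\quad(|u|\le\pi),\qquad\int_{-\pi}^\pi\Psi_D(u)^3\,du\le\frac CD.$$

**Proof.** The quantity $\mathbb Ee^{\mathrm iuS_kS'_l}=\mathbb E\cos^{2k}(uS_l'/2)$ is nonincreasing in $k$ and symmetric in $k,l$. Hence $\Psi_D\le\Psi_r$ for $1\le r\le D$. Since $\mathbb ES_r^2=r/2$ and $\mathbb ES_r^4\le3r^2/4$,
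$$\Psi_r(u)\le1-\frac{r^2u^2}8+\frac{3r^4u^4}{128}\le1-\frac{r^2u^2}{10}\qquad(r|u|\le1).$$
For $0<|u|\le1$, take $r=\min(D,\lfloor1/|u|\rfloor)$. For $1\le|u|\le\pi$, use $\Psi_1(u)=(3+\cos u)/4$. This proves the first bound.

The integral equals $2\pi\,\mathbb P(\langle\xi,\zeta\rangle=0)$, where the six coordinates of $\xi,\zeta\in\mathbb Z^3$ are independent copies of $S_D$. We use the elementary bound
$$\mathbb P(S_D=j)=4^{-D}\binom{2D}{D+j}\le D^{-1/2}e^{-j^2/(2D)}.$$
By unimodality, every residue class modulo $k$ has probability at most $1/k+2D^{-1/2}$.

Fix $x\in\mathbb Z^3\setminus\{0\}$. Let $g$ be the greatest common divisor of its coordinates, and write $\max_j|x_j|=gr$. By symmetry, assume that $|x_3|=gr$. The congruence $x_1y_1+x_2y_2\equiv0\pmod{gr}$ has exactly $g^2r$ solutions modulo $gr$. Also, the equation $\langle x,y\rangle=0$ determines $y_3$ from $y_1,y_2$. Thus
$$\mathbb P(\langle x,\zeta\rangle=0)\le g^2r\Big(\frac1{gr}+\frac2{\sqrt D}\Big)^2\frac1{\sqrt D}\le\frac C{r\sqrt D}\Big(1+\frac{g^2r^2}D\Big).$$
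There are at most $26r^2$ vectors $x$ with given $g$ and $r$. Each is a value of $\xi$ with probability at most $D^{-3/2}e^{-g^2r^2/(2D)}$. Since $\sum_{r\ge1}re^{-\alpha r^2}\le C/\alpha$ for all $\alpha>0$,
$$\mathbb P(\langle\xi,\zeta\rangle=0)\le D^{-3/2}+\frac C{D^2}\sum_{g,r\ge1}re^{-g^2r^2/(4D)}\le D^{-3/2}+\frac CD\sum_{g\ge1}\frac1{g^2}.$$
This proves the second bound. ∎

The next proof uses three known devices. The first represents a random labeling by independent switches along a matching, as in Ref. [21]. The second is the Cauchy–Schwarz symmetrization of a quadratic characteristic function [13, 22]. The third is Finner's inequality [23]: if $f_a\ge0$ are functions of independent variables, and each variable enters at most $D$ of them, then
$$\mathbb E\prod_af_a\le\prod_a(\mathbb Ef_a^D)^{1/D}.$$

**Lemma 5.** We have $\sigma^2\ge\nu/32$. For every real $t$,
$$|\mathbb Ee^{\mathrm itU}|\le\Psi_{2\Delta}(ht)^{\nu/(256\Delta^2)}+e^{-\nu/(512\Delta)}.$$

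**Proof.** Put $D=2\Delta$. The proof has three steps.

*Step 1. We pass to independent switches.* Pair up the vertices of each class uniformly at random, independently over the classes, leaving one vertex out if the size is odd. In a class of even size $N$, one given swap occurs with probability $1/(N-1)$, and two given disjoint swaps occur with probability $1/((N-1)(N-3))$. For odd $N$ these probabilities are $1/N$ and $1/(N(N-2))$. So any two disjoint swaps $a,b$ both occur with probability at least $w_aw_b$.

By averaging, there is a deterministic family $M$ of pairwise disjoint swaps such that
$$Y=\sum_{a,b\in M,\ a\ne b}I\big(|\nabla_a\nabla_bU|=h\big)\quad\text{satisfies}\quad\mathbb EY\ge\nu.$$

Let $\epsilon_a$, $a\in M$, be independent and uniform on $\{0,1\}$, and independent of $\pi$. The permutation $\pi\prod_{a\in M}\tau_a^{\epsilon_a}$ is uniform on $\mathcal S$. Every edge meets at most two members of $M$. Hence, given $\pi$, the value of $U$ at this permutation is the quadratic polynomial
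$$\widetilde U=U(\pi)+\sum_{a\in M}\nabla_aU(\pi)\,\epsilon_a+\sum_{\{a,b\}\subset M}q_{ab}\,\epsilon_a\epsilon_b,\qquad q_{ab}=\nabla_a\nabla_bU(\pi)\quad(a\neq b).$$
By (2), for each $a$ at most $D$ of the $q_{ab}$ are nonzero. The conditional variance of $\widetilde U$ is at least $\sum_{\{a,b\}}q_{ab}^2/16\ge Y/32$. This gives $\sigma^2\ge\nu/32$.

*Step 2. We bound the conditional characteristic function.* In this step all expectations are conditional on $\pi$. Every graph has a cut containing at least half of its edges. We can therefore split $M$ into two parts $M_1,M_2$ so that the numbers
$$k_a=\#\{b\in M_2:|q_{ab}|=h\}\le D\qquad(a\in M_1)$$
add up to at least $Y/4$.

Let $\epsilon'$ be an independent copy of $\epsilon$, and put $R_a=\sum_{b\in M_2}q_{ab}(\epsilon_b-\epsilon_b')$. Apply the Cauchy–Schwarz inequality to the expectation over the switches in $M_1$, and expand the square using $\epsilon'$. The terms involving only $M_1$ cancel, so the resulting phase is affine in these switches, with coefficients $tR_a$. Averaging over them, and then using Finner's inequality and the monotonicity of $L^p$ norms, we get
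$$|\mathbb Ee^{\mathrm it\widetilde U}|^2\le\mathbb E\prod_{a\in M_1}|\cos(tR_a/2)|\le\prod_{a\in M_1}\big(\mathbb E\cos^{2D}(tR_a/2)\big)^{1/(2D)}.$$
With $S_D$ independent of the switches,
$$\begin{aligned}\mathbb E\cos^{2D}(tR_a/2)=\mathbb Ee^{\mathrm itR_aS_D}&=\mathbb E\prod_{b\in M_2}\cos^2(tq_{ab}S_D/2)\\&\le\mathbb E\cos^{2k_a}(htS_D/2)\le\Psi_D(ht)^{k_a/D}.\end{aligned}$$
The last step is Jensen's inequality. Consequently,
$$\big|\mathbb E(e^{\mathrm it\widetilde U}\mid\pi)\big|\le\Psi_D(ht)^{Y/(64\Delta^2)}.\tag{7}$$

*Step 3. We show that $Y$ is rarely small.* The summand of $Y$ indexed by $(a,b)$ depends only on the labels in $a\cup b$, and it vanishes unless $e(a,b)>0$. An arbitrary swap $a'$ meets at most two members of $M$. It therefore affects at most $4D=8\Delta$ summands, so $|\nabla_{a'}Y|\le8\Delta$.

Moreover, $(Y-Y^{a'})_+$ is at most the number of nonzero summands for which $a\cup b$ meets $a'$. By (1),
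$$\sum_{a'}w_{a'}(Y-Y^{a'})_+^2\le8\Delta\cdot4Y.$$
Lemma 2(ii), with $A=32\Delta$ and $\lambda=1/(128\Delta)$, and Markov's inequality give
$$\mathbb P(Y<\nu/4)\le e^{\lambda\nu/4-\lambda\mathbb EY/2}\le e^{-\nu/(512\Delta)}.$$
Together with (7), this proves the lemma. ∎

We now define the usual Edgeworth densities. Put $\gamma_r=\kappa_r(U)/\sigma^r$, and define polynomials $P_j$ by
$$\exp\Big(\sum_{r\ge3}\frac{\gamma_r}{r!}y^rz^{r-2}\Big)=\sum_{j\ge0}P_j(y)z^j.\tag{8}$$
For $m\ge0$, let
$$\varphi_m(x)=\frac1{2\pi}\int_{\mathbb R}e^{-\mathrm itx-t^2/2}\sum_{j=0}^mP_j(\mathrm it)\,dt.$$
Thus $\varphi_0=\varphi$ and $\varphi_1(x)=\varphi(x)\{1+\gamma_3(x^3-3x)/6\}$. The local error is
$$\mathcal R_m=\sup_{k\in\Lambda}\Big|\frac\sigma h\,\mathbb P(U=k)-\varphi_m\Big(\frac{k-\mu}\sigma\Big)\Big|.$$

**Theorem 3.** If $\nu\ge1536\Delta^2$, then for every integer $m\ge0$,
$$\mathcal R_m\le C_m\Big(\frac\Delta\sigma\Big)^{m+1}+C\,\frac\sigma\Delta\,e^{-c\nu/\Delta^2}.$$

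**Proof.** Put $\varepsilon=\Delta/\sigma$, $c_1=1/18000$ and $T=c_1/(2\varepsilon)$. Theorem 1 gives $|\gamma_r|/r!\le64(70\varepsilon)^{r-2}$. Hence, for $y=\mathrm it$ with $t$ real and $\varepsilon|tz|\le c_1$, the exponent in (8) has modulus at most $t^2/4$. By Cauchy's estimate,
$$|P_j(\mathrm it)|\le e^{t^2/4}(\varepsilon|t|/c_1)^j\qquad(t\in\mathbb R,\ j\ge0).$$
For $|t|\le T$, the series (8) converges at $z=1$ to $e^{t^2/2}\,\mathbb Ee^{\mathrm itF}$, and we sum this bound over $j>m$. For $|t|>T$, we sum it over $j\le m$ and use $\varepsilon|t|>c_1/2$. In both cases,
$$\Big|I(|t|\le T)\,\mathbb Ee^{\mathrm itF}-e^{-t^2/2}\sum_{j=0}^mP_j(\mathrm it)\Big|\le C_m(\varepsilon|t|)^{m+1}e^{-t^2/4}.$$

For $k\in\Lambda$, Fourier inversion reads
$$\frac\sigma h\,\mathbb P(U=k)=\frac1{2\pi}\int_{|t|\le\pi\sigma/h}e^{-\mathrm it(k-\mu)/\sigma}\,\mathbb Ee^{\mathrm itF}\,dt.$$
Since $T\le\pi\sigma/h$, we obtain
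$$\mathcal R_m\le C_m\varepsilon^{m+1}+\sigma\int_{c_1/(2\Delta)\le|t|\le\pi/h}|\mathbb Ee^{\mathrm itU}|\,dt.\tag{9}$$

Let $\beta=\nu/(256\Delta^2)\ge6$. On the range of integration, the first bound of Lemma 4 gives $\Psi_{2\Delta}(ht)\le1-c_1^2/40$. Therefore
$$\Psi_{2\Delta}(ht)^\beta\le e^{-c\beta}\,\Psi_{2\Delta}(ht)^3.$$
By Lemma 5 and the second bound of Lemma 4, the integral in (9) is at most
$$\frac C\Delta e^{-c\beta}+2\pi e^{-\beta\Delta/2}.$$
Finally, $e^{-\beta\Delta/2}\le e^{-\beta/4}e^{-\Delta/4}\le4e^{-\beta/4}/\Delta$. This completes the proof. ∎

It remains to express $\nu$ through the graph. For $\rho>0$, call a class $V_s$ *$\rho$-rich* if $n_s\ge8\Delta$ and each of the following labels occurs in it at least $\max(2,\rho n_s)$ times: labels 1 and 2 if $h=2$, and labels 1, 2 and 3 if $h=1$. Let $E_\rho$ be the set of edges with both endpoints in $\rho$-rich classes.

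**Lemma 6.** (i) We have $\nu\ge\rho^4|E_\rho|/32$.

(ii) If there is a single class, $K=h=2$ and $n\ge8\Delta$, then $\nu\ge2\theta|E|$, where $\theta=\mathbb P(X_1=X_2=1,\ X_3=X_4=2)$.

**Proof.** Let $(i,j)$ be an oriented edge whose endpoints lie in mixed classes of size at least $8\Delta$. Choose $i'$ in the class of $i$, neither equal nor adjacent to $j$. Then choose $j'$ in the class of $j$, neither equal nor adjacent to $i$ or $i'$. Each choice excludes at most $4\Delta$ vertices. So the resulting pairs of swaps $a=\{i,i'\}$, $b=\{j,j'\}$ have total weight $\sum w_aw_b\ge1/4$.

These two swaps are disjoint, and $\{i,j\}$ is the only edge between them. Different oriented edges therefore give different ordered pairs $(a,b)$. Moreover,
$$|\nabla_a\nabla_bU|=\big|I(X_i=X_j)-I(X_i=X_{j'})-I(X_{i'}=X_j)+I(X_{i'}=X_{j'})\big|.$$
This equals 2 if $(X_i,X_{i'},X_j,X_{j'})=(1,2,1,2)$, and it equals 1 for the pattern $(1,2,1,3)$. In $\rho$-rich classes the required pattern has probability at least $(\rho/2)^4$, which proves (i). In case (ii), four patterns give the value 2, and each has probability $\theta$. ∎

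**Corollary 2.** Consider the degree model, with $h=2$ if $K=2$ and $h=1$ if $K\ge3$. Suppose that $\Delta^2\log n=o(|E_\rho|)$ for some fixed $\rho>0$. Then $\Delta/\sigma\to0$, and $\mathcal R_m=O\big((\Delta/\sigma)^{m+1}\big)$ for every fixed $m\ge0$.

**Proof.** By Lemma 6, $\nu/(\Delta^2\log n)\to\infty$. Lemma 5 then gives $\Delta/\sigma\to0$. Since $\sigma/\Delta\le n^2$, the second term in Theorem 3 is eventually smaller than the first. ∎

For regular graphs with two communities, the logarithm is not needed and the communities may be unbalanced.

**Corollary 3.** Let $G$ be $d$-regular, and consider the degree model with two communities of sizes $pn$ and $(1-p)n$, where $p\le1/2$. Take $h=2$. If $1\le d\le cp^2n$, then
$$\mathcal R_m\le C_m\Big(\frac d{p^2n}\Big)^{(m+1)/2}\qquad(m\ge0).$$

**Proof.** For small $c$, the hypothesis implies $n\ge8d$ and $pn\ge2$. Hence $\theta\asymp p^2$.

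For $i\ne j$, put $B_{ij}=I(\{i,j\}\in E)-d/(n-1)$. The rows of $B$ sum to zero, and (6) gives
$$U-\mu=-2\sum_{i<j}B_{ij}I(X_i=X_j=1).$$
Let $\Sigma=\sum_{i<j}B_{ij}^2=|E|(1-d/(n-1))$. When the last sum is squared, the products $B_{ij}B_{kl}$ involving two, three and four distinct indices add up to $\Sigma$, $-2\Sigma$ and $\Sigma$, respectively. With $p_r=\mathbb P(X_1=\dots=X_r=1)$, we get
$$\sigma^2=4(p_2-2p_3+p_4)\Sigma=4\theta\Sigma\asymp p^2nd.$$
Lemma 6(ii) now gives $\nu\ge\sigma^2/2$. Theorem 3 thus applies if $c$ is small, and its second term is at most $C_m(\Delta/\sigma)^{m+1}$. Since $\Delta=d$, the result follows. ∎

For $p=1/2$, Corollary 3 is a local limit theorem for all regular graphs with $1\le d=o(n)$. This range cannot be extended to $d\le\delta n$ for any fixed $\delta>0$. Indeed, let $G$ be the disjoint union of a fixed number $r\ge2$ of cliques of size $d+1$, and let $J_l$ count the vertices with label 1 in the $l$-th clique. Then
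$$U=\frac{r(d+1)^2}4-\sum_{l=1}^r\Big(J_l-\frac{d+1}2\Big)^2.$$
As $d\to\infty$, the variable $-F$ converges to a standardized chi-square law with $r-1$ degrees of freedom.

## 5 Discussion

The test of Ref. [2] compares the observed number of anomalous edges with a normal quantile. When the exact mean and variance are used, Theorem 2 bounds the error in its level by $C\Delta/\sigma$, for any number of communities. If $\Delta=o(\sigma)$, the normal $p$-value also has vanishing relative error up to $o((\sigma/\Delta)^{1/3})$ standard deviations. The mean and variance are finite sums of hypergeometric probabilities over edges and pairs of edges, so no limiting covariance has to be assumed. We have not tried to optimize the constants.

In the degree model the total degree of each community is fixed. Modularity [1] is then an affine function of $U$, and the results transfer to it. The proofs of Theorem 1 and of the upper bounds in Theorem 2 use only that each edge contributes a $[0,1]$-valued function of its two labels. They therefore also cover edge weights in $[0,1]$, and the number of edges between two specified communities.

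Two limitations remain. First, for unbounded $\Delta$ the condition $\Delta=o(\sigma)$ is sharp over all graphs, but it is not necessary for each individual sequence. For example, take two disjoint stars with $d$ leaves each, and divide two labels evenly among the centers and among the leaves. Then $U/2$ is hypergeometric and asymptotically normal, although $\Delta/\sigma\to\infty$. Second, the local theorem does need a hypothesis beyond $\Delta=o(\sigma)$, because $U$ is a multiple of $2\Delta$ in Example 1. We do not know whether the logarithm in Corollary 2 can be removed for irregular graphs.
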